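\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newcommand{\Prc}{\mathrm{Prc}}
\newcommand{\Merg}{\mathrm{Merg}}
\newcommand{\K}{\mathrm{K}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Approximating the Shapley Value of MCST-Saving Games:\\
A Short Proof via Two-Player Coalitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jimbo and Matsui proved that permutation sampling is a fully polynomial-time
randomized approximation scheme (FPRAS) for the Shapley value of the saving
game of a minimum cost spanning tree (MCST) game with non-negative weights.
We give a short proof of their theorem. Deleting one vertex from an optimal
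tree shows that, in an $n$-player game, no marginal contribution of a player
exceeds $n(n-1)$ times that player's Shapley value. One application of
Hoeffding's inequality then completes the proof. For a fixed relative error
in $(0,1]$ and a fixed failure probability, the same bound shows that
$O(n^2)$ permutations suffice for each non-null player, whereas the original
bound is at least of order $n^6$. The order $n^2$ is best possible for this
algorithm.
\end{abstract}

\noindent\textbf{Keywords:} minimum cost spanning tree game, saving game,
Shapley value, Monte Carlo method, FPRAS

\section{Introduction}\label{sec:intro}

When several agents build a network that links them to one supplier, they
must agree on how to split its cost. This question goes back to Claus and
Kleitman~\cite{CK}, and Bird~\cite{Bird} modeled it by the minimum cost
spanning tree game (MCST game). The Shapley value~\cite{Shapley} is a standard
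answer, but Ando~\cite{Ando} proved that computing it in these games is
\#P-hard.

Approximation by sampling has therefore received attention. Ando and
Takase~\cite{AT} bounded the marginal costs and obtained sample sizes that
guarantee an additive error. Jimbo and Matsui~\cite{JM} turned to the
associated saving game and obtained a relative-error guarantee. Their main
result~\cite[Theorem~4.7]{JM} concerns a game with $n$ players, none of them
null, and non-negative edge weights taking $H$ distinct positive values. It
states that, for $\varepsilon>0$ and $0<\delta<1$,
\begin{equation}\label{eq:JM}
 M\ \ge\ \frac{n^2(n-1)^4\ln(2H/\delta)}{2\varepsilon^2}
\end{equation}
random permutations estimate the Shapley value of a given player with relative
error below $\varepsilon$, with probability at least $1-\delta$. With $2nH$
in place of $2H$, this holds for all players simultaneously. Their proof
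characterizes null players by an edge-exchange argument and derives separate
upper and lower bounds for 0-1 weights. It then splits the game into $H$
games with 0-1 weights, using a theorem of Norde, Moretti and Tijs~\cite{NMT},
and controls the error in each of them through an auxiliary algorithm.

In this paper, we replace these steps by one inequality for the saving game
$v$, valid for arbitrary non-negative weights:
\[
 0\ \le\ v(S\cup\{i\})-v(S)\ \le\ \sum_{j\in S}v(\{i,j\})
 \qquad (i\notin S).
\]
Each term on the right is itself a marginal contribution of $i$, and it occurs
with probability $1/(n(n-1))$. Every sample is thus at most $n(n-1)$ times its
mean, and the theorem follows from Hoeffding's inequality. The proof needs
neither the decomposition, nor the 0-1 case, nor a characterization of null
players. It also removes $H$ and a factor $(n-1)^2$ from~\eqref{eq:JM}. For
$\varepsilon\le1$, the Chernoff bound lowers the sample size further to
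$3n(n-1)\ln(2/\delta)/\varepsilon^2$.

The strategy of comparing the largest marginal contribution with the mean is
known. Liben-Nowell et al.~\cite{LSWW} used it for monotone supermodular
games, and Chan, Kuang and Xue~\cite{CKX} combine this ``max-to-mean ratio''
with the Chernoff bound. The closest argument is that of Aziz and de
Keijzer~\cite{AdK} for matching games. They bound the marginal contributions
of $i$ by the value of its best pair $\{i,j\}$, and count the permutations
that begin with $j,i$. These permutations also appear
in~\cite[Corollary~3.2]{JM}. What we add is the inequality above, in which a
sum over all partners takes the place of the best partner.

Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:marg} bounds the
marginal contributions, and Section~\ref{sec:mc} deduces the guarantee for the
Monte Carlo method. Section~\ref{sec:concl} translates it to the cost game and
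concludes.

\section{Preliminaries}\label{sec:pre}

We follow the notation of~\cite{JM}. Let $N=\{1,\dots,n\}$ be the set of
players and $r\notin N$ the root. We assume $n\ge2$, since a lone player saves
nothing. Write $\K[V]$ for the complete graph on $V$. Every edge $\{i,j\}$ of
$\K[N\cup\{r\}]$ has a weight $w(i,j)=w(j,i)\ge0$. For $S\subseteq N$, let
$c(S)$ be the minimum weight of a spanning tree of $\K[S\cup\{r\}]$. Then
$(N,c)$ is the \emph{MCST game}, and the \emph{MCST-saving game} $(N,v)$ is
given by
\[
 v(S)=\sum_{j\in S}w(r,j)-c(S).
\]
In particular $v(\emptyset)=v(\{j\})=0$. A triangle has three spanning trees,
so distinct players $i,j$ satisfy
\begin{equation}\label{eq:pair}
 v(\{i,j\})=\max\{\,0,\ w(r,i)-w(i,j),\ w(r,j)-w(i,j)\,\}.
\end{equation}

For a permutation $\pi$ of $N$, let $\Prc(\pi,i)$ be the set of players that
come before $i$. The \emph{marginal contribution} and the \emph{Shapley value}
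of $i$ are
\[
 \Merg(\pi,i)=v(\Prc(\pi,i)\cup\{i\})-v(\Prc(\pi,i)),
 \qquad \phi_i=\mathbb{E}[\Merg(\pi,i)],
\]
where $\pi$ is uniformly random in the expectation. A player is \emph{null} if
all of its marginal contributions are zero.

We use two standard tail bounds. Let $\bar X$ be the average of $M$
independent random variables with values in $[0,1]$ and common mean $\mu>0$.
Then
\begin{align}
 \Pr[\,|\bar X-\mu|\ge\varepsilon\mu\,]&\le2\exp(-2M\varepsilon^2\mu^2)
   &&(\varepsilon>0),\label{eq:hoeffding}\\
 \Pr[\,|\bar X-\mu|\ge\varepsilon\mu\,]&\le2\exp(-M\varepsilon^2\mu/3)
   &&(0<\varepsilon\le1).\label{eq:chernoff}
\end{align}
The first is Hoeffding's inequality~\cite{Hoeffding}. The second is the
Chernoff bound (see~\cite[Theorem~2.3]{McD}), which is needed only for the
improvement in Corollary~\ref{cor:chernoff}.

\section{Marginal Contributions in MCST-Saving Games}\label{sec:marg}

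This section contains the only combinatorial step of the proof.

\begin{lemma}\label{lem:pair}
For every $i\in N$ and $S\subseteq N\setminus\{i\}$,
\[
 0\ \le\ v(S\cup\{i\})-v(S)\ \le\ \sum_{j\in S}v(\{i,j\}).
\]
\end{lemma}

\begin{proof}
Put $\Delta=v(S\cup\{i\})-v(S)=w(r,i)+c(S)-c(S\cup\{i\})$. Adding the edge
$\{r,i\}$ to a minimum spanning tree of $\K[S\cup\{r\}]$ shows that
$\Delta\ge0$.

Now take a minimum spanning tree of $\K[S\cup\{r,i\}]$, rooted at $r$. Let $p$
be the parent of $i$, and let $C\subseteq S$ be the set of children of $i$.
Delete $i$ and join each child directly to $r$. This gives a spanning tree of
$\K[S\cup\{r\}]$, so
\[
 c(S)\le c(S\cup\{i\})-w(i,p)+\sum_{j\in C}\bigl(w(r,j)-w(i,j)\bigr),
\]
that is,
\[
 \Delta\le\bigl(w(r,i)-w(i,p)\bigr)+\sum_{j\in C}\bigl(w(r,j)-w(i,j)\bigr).
\]
By~\eqref{eq:pair}, the term of a child $j$ is at most $v(\{i,j\})$. The first
term is zero if $p=r$, and otherwise it is at most $v(\{i,p\})$, with
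$p\in S\setminus C$. Hence each $j\in S$ is used at most once, and the unused
values $v(\{i,j\})$ are non-negative.
\end{proof}

\begin{theorem}\label{thm:ratio}
For every player $i$ and every permutation $\pi$,
\[
 0\ \le\ \Merg(\pi,i)\ \le\ n(n-1)\,\phi_i .
\]
\end{theorem}

\begin{proof}
For each $j\ne i$, a random permutation begins with $j,i$ with probability
$1/(n(n-1))$, and the marginal contribution of $i$ is then $v(\{i,j\})$. These
events are disjoint, and all marginal contributions are non-negative by
Lemma~\ref{lem:pair}. Therefore
\[
 n(n-1)\,\phi_i\ \ge\ \sum_{j\ne i}v(\{i,j\})\ \ge\ \Merg(\pi,i),
\]
where the last step is Lemma~\ref{lem:pair} with $S=\Prc(\pi,i)$.
\end{proof}

In particular, every non-null player has $\phi_i>0$.

\begin{remark}
Although we do not need it, the characterization of null players
in~\cite[Theorem~3.1]{JM} also follows. By Lemma~\ref{lem:pair}, $i$ is null
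exactly when $v(\{i,j\})=0$ for all $j\ne i$. By~\eqref{eq:pair}, this means
that $w(i,j)\ge\max\{w(r,i),w(r,j)\}$ for all players $j\ne i$.
\end{remark}

\section{Monte Carlo Method}\label{sec:mc}

We analyze the same algorithm as~\cite{JM}, namely the permutation sampling of
Mann and Shapley~\cite{MS}. Null players need not be removed beforehand.

\begin{algorithm}[H]
\caption{Permutation sampling}\label{alg}
\begin{algorithmic}[1]
\Require non-negative weights $w$ on $\K[N\cup\{r\}]$ and an integer $M\ge1$.
\State Draw permutations $\pi^{(1)},\dots,\pi^{(M)}$ of $N$ independently and
uniformly.
\State Return $\phi^A_i=\frac1M\sum_{m=1}^M\Merg(\pi^{(m)},i)$ for every
$i\in N$.
\end{algorithmic}
\end{algorithm}

One permutation requires the value of $c$ on each of its $n$ initial segments.
Spira and Pan~\cite{SP} showed that, when a vertex and its incident edges are
added to a $k$-vertex graph, a known minimum spanning tree can be updated in
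$O(k)$ time. Algorithm~\ref{alg} thus takes $O(Mn^2)$ arithmetic operations
and comparisons, the same bound as in~\cite{JM}. (Computing each tree from
scratch would also give polynomial time.)

\subsection{Relative-Error Guarantee}

\begin{theorem}\label{thm:main}
Let $\phi^A$ be the output of Algorithm~\ref{alg} for an MCST-saving game with
non-negative weights, and let $N^+$ be the set of non-null players. Then
$\phi^A_i=\phi_i=0$ for $i\notin N^+$. For all $\varepsilon>0$ and
$0<\delta<1$, the following hold.
\begin{enumerate}
\item[\rm(1)] If $\displaystyle M\ge\frac{n^2(n-1)^2\ln(2/\delta)}{2\varepsilon^2}$,
then every $i\in N^+$ satisfies
\[
 \Pr\left[\frac{|\phi^A_i-\phi_i|}{\phi_i}<\varepsilon\right]\ge1-\delta .
\]
\item[\rm(2)] If $\displaystyle M\ge\frac{n^2(n-1)^2\ln(2n/\delta)}{2\varepsilon^2}$,
then
\[
 \Pr\left[\forall i\in N^+,\ \frac{|\phi^A_i-\phi_i|}{\phi_i}<\varepsilon\right]
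 \ge1-\delta .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Every sample of a null player is zero. Let $i\in N^+$. By
Theorem~\ref{thm:ratio}, $\phi_i>0$ and the independent variables
\[
 X_m=\frac{\Merg(\pi^{(m)},i)}{n(n-1)\,\phi_i}\qquad(m=1,\dots,M)
\]
lie in $[0,1]$. Their mean is $\mu=1/(n(n-1))$, and
$\bar X/\mu=\phi^A_i/\phi_i$. Hence~\eqref{eq:hoeffding} gives
\[
 \Pr\left[\frac{|\phi^A_i-\phi_i|}{\phi_i}\ge\varepsilon\right]
 \le2\exp\left(-\frac{2M\varepsilon^2}{n^2(n-1)^2}\right).
\]
The right-hand side is at most $\delta$ in case~(1). In case~(2) it is at most
$\delta/n$, and we take a union bound over the players.
\end{proof}

Theorem~\ref{thm:main} contains both parts of~\cite[Theorem~4.7]{JM}. Indeed,
if no player is null, then $N^+=N$ and some weight is positive, so $H\ge1$.
Since also $(n-1)^4\ge(n-1)^2$, the sample size~\eqref{eq:JM} satisfies the
hypothesis of~(1), and its version with $2nH$ satisfies the hypothesis of~(2).
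The auxiliary Algorithm~2 of~\cite{JM} has the same output as
Algorithm~\ref{alg}, so it is covered as well. As the running time is
$O(Mn^2)$, Algorithm~\ref{alg} is an FPRAS.

\subsection{Dependence on the Number of Players}

Changing the tail bound gives a smaller order of $M$.

\begin{corollary}\label{cor:chernoff}
If $0<\varepsilon\le1$, then conclusions {\rm(1)} and {\rm(2)} of
Theorem~\ref{thm:main} also hold when
\[
 M\ge\frac{3n(n-1)\ln(2/\delta)}{\varepsilon^2}
 \qquad\text{and}\qquad
 M\ge\frac{3n(n-1)\ln(2n/\delta)}{\varepsilon^2},
\]
respectively.
\end{corollary}

\begin{proof}
Apply~\eqref{eq:chernoff} to the same variables $X_m$. The failure probability
for one player is at most $2\exp(-M\varepsilon^2/(3n(n-1)))$, which is at most
$\delta$ and $\delta/n$, respectively.
\end{proof}

\begin{remark}\label{rem:tight}
The order $n^2$ cannot be lowered for Algorithm~\ref{alg}. Let $w(r,2)=1$ and
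let every other weight be zero. Then $v(S)=1$ if $2\in S$ and $|S|\ge2$, and
$v(S)=0$ otherwise. So $\Merg(\pi,1)$ is $1$ if $\pi$ begins with $2,1$, and
it is $0$ otherwise. Writing $\Gamma=n(n-1)$, we get $\phi_1=1/\Gamma$, so the
constant in Theorem~\ref{thm:ratio} is attained. Moreover,
\[
 \Pr[\phi^A_1=0]=(1-1/\Gamma)^M\ge e^{-M/(\Gamma-1)} .
\]
An output of zero has relative error $1$. For $\varepsilon\le1$,
conclusion~(1) therefore requires $M\ge(\Gamma-1)\ln(1/\delta)$ on this
instance.
\end{remark}

\section{Summary of Contributions and Conclusions}\label{sec:concl}

\subsection{MCST Game}

Let $\varphi$ be the Shapley value of the cost game $(N,c)$. The marginal
contributions of $i$ in $c$ and in $v$ add up to $w(r,i)$, so
$\varphi_i=w(r,i)-\phi_i$. Setting $\varphi^A_i=w(r,i)-\phi^A_i$, we obtain
\[
 \frac{|\varphi^A_i-\varphi_i|}{w(r,i)-\varphi_i}
 =\frac{|\phi^A_i-\phi_i|}{\phi_i}\qquad(i\in N^+).
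\]
The sample sizes of Theorem~\ref{thm:main} and Corollary~\ref{cor:chernoff}
thus apply to the left-hand side too. As in~\cite{JM}, the error is measured
against the saving $w(r,i)-\varphi_i$. No guarantee relative to $\varphi_i$
itself is claimed.

\subsection{Concluding Remarks}

The FPRAS for MCST-saving games rests on one fact: a player adds no more to a
coalition than the total it could save with the members one at a time. For
$0<\varepsilon\le1$, this fact yields relative error below $\varepsilon$ for
all non-null players, with probability at least $1-\delta$, in
$O(n^4\varepsilon^{-2}\ln(2n/\delta))$ operations.

Apart from the running time, the proofs of Theorems~\ref{thm:ratio}
and~\ref{thm:main} use only $v(\emptyset)=v(\{j\})=0$ and the inequality of
Lemma~\ref{lem:pair}. They apply to any other game with these properties. The
lower bound in Remark~\ref{rem:tight} concerns only uniform permutation
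sampling, and it leaves open whether another estimator needs fewer samples.

\end{document}
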